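# Contaminated Matroid Bandit Optimization: Exact Instance-Dependent Regret on Both Sides of the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider matroid bandits with $\sigma$-sub-Gaussian feedback in which an adaptive adversary replaces a fraction $\epsilon<1/2$ of the observations of each arm. For rank $K$ and horizon $T$, the best previous regret bound requires $\epsilon<1/4$ and contains a term of order $\sigma K\epsilon T\sqrt{\log T}$. We replace this term by $\Lambda(\mu)T$. Here $\Lambda(\mu)$ is the loss of the worst basis that no single exchange improves by more than an explicit width $\omega(\epsilon)$. We prove that $\omega$ is the exact gap threshold for logarithmic regret. For almost every mean vector $\mu$, no algorithm attaining this threshold can guarantee a smaller coefficient than $\Lambda(\mu)$. Above the threshold, we find the optimal coefficient of $\log T$ for every instance with independent arms, and one algorithm that explores every suboptimal arm at the optimal rate. Finally, one algorithm can attain the optimal regret coefficient on all such instances if and only if every circuit of the matroid has two elements.

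*Keywords:* Matroid Bandits, Adversarial Contamination, Asymptotic Optimality, Phase Transition.

## 1. Introduction

A network operator who repeatedly chooses a spanning tree has to learn the quality of the links from the trees it uses. Matroid bandit optimization models tasks of this kind. In each of $T$ rounds, a learner selects a basis of a rank-$K$ matroid on $N$ items and observes a random weight for every selected item.

When a fixed fraction of the observations is forged, some uncertainty about the means survives any amount of data. The regret can then be logarithmic on some instances and linear on others. This paper locates the boundary between the two regimes and determines the leading term of the regret on each side.

**Prior Arts.** Kveton et al. [2] introduced matroid bandits. For clean Bernoulli feedback, Talebi and Proutiere [3] obtained asymptotic optimality in the sense of [4, 5]. The contamination model used here is that of Niss and Tewari [6], who treated $K=1$. See [7, 8] for related models.

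Our starting point is the algorithm `ROMM` of Tao, Cheng, Dressler, Cai and Yu [1]. They prove logarithmic regret when $\epsilon\lesssim\Delta_{\min}/(\Delta_{\min}+\sigma\sqrt{\log T})$, where $\Delta_{\min}$ is the smallest gap. Every fixed $\epsilon>0$ eventually violates this condition. Their general bounds contain the additional term $O\big(\frac{\sigma K\epsilon}{1-4\epsilon}T\sqrt{\log T}\big)$, while the linear term in their lower bounds is $\Omega(K\epsilon T)$, on a partition matroid.

The closest exact result is due to Agrawal et al. [9]. For $K=1$ and Huber contamination, they prove a general lower bound through a corrupted divergence. For Gaussian arms of known variance, they also find the gap threshold and a matching algorithm. Jin and Zhou [12] attain the clean Gaussian constant when the total corruption is $o(\log T)$. Gaps reduced by an unavoidable bias appear in best-arm identification [10, 11], and the order $\sigma\epsilon\sqrt{\log(1/\epsilon)}$ of that bias is known in mean estimation [13, 14].

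**Our Contributions.** All results are expressed through the width

$$\omega=4\sigma\epsilon\sqrt{\frac{2}{1-4\epsilon}\log\frac{1-2\epsilon}{2\epsilon}},\qquad 0<\epsilon<\tfrac12, \tag{1}$$

which equals $2\sigma$ at $\epsilon=1/4$ by continuity.

- **The linear term.** On every matroid, `ROMM` with trimmed means has regret at most $\Lambda(\mu)T+O(\log T)$ (Theorem 2). The coefficient vanishes when $\Delta_{\min}>\omega$. No algorithm has a smaller threshold. Among algorithms with this threshold, $\Lambda(\mu)$ is optimal for almost every $\mu$ (Theorem 5).
- **The logarithmic term.** For $\Delta_{\min}>\omega$ and independent arms, we determine the least exploration of each arm and the least regret coefficient that a consistent algorithm can have. A new algorithm, `KL-ROMM`, attains all the exploration rates simultaneously (Theorems 4 and 6). No parametric assumption is needed.
- **A dichotomy for matroids.** One consistent algorithm attains the least regret coefficient on all these instances exactly when every circuit has two elements (Theorem 7). On other matroids, `KL-ROMM` is within a factor smaller than two.
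- **The worst case.** Let $d\le\min\{K,N-K\}$ be the largest distance between two bases. The worst-case linear coefficient is exactly $d\omega$ for algorithms with the optimal threshold. For $\epsilon\le1/4$, no algorithm improves on it by more than a universal factor (Theorems 3, 5 and 8).

## 2. Preliminaries

### 2.1. Optimization over a Matroid

Let $\mathcal M$ be a loopless matroid on a set $E$ of size $N$, with rank $1\le K<N$ and family of bases $\mathcal B$. Write $w(A)=\sum_{a\in A}w_a$ and $d=\max_{A,A'\in\mathcal B}|A\setminus A'|$. For a basis $A$ and $a\notin A$, put

$$C(a,A)=\{b\in A: A-b+a\in\mathcal B\}.$$

The *greedy basis* for $w$ is built by scanning $E$ in decreasing order of $w$ and keeping each item that preserves independence. It has maximum weight. Appendix A collects the exchange properties we use.

**Definition 1 (Stable Basis).** For $g\ge0$, a basis $A$ is *$g$-stable* for $\mu\in\mathbb R^E$ if $\mu_a\le\mu_b+g$ for all $a\notin A$ and $b\in C(a,A)$.

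### 2.2. Matroid Bandit Optimization

Write $m(P)$ for the mean of a law $P$. Let $\mathcal G$ be the class of $\sigma$-sub-Gaussian laws, those with $\mathbb E_Pe^{\lambda(X-m(P))}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.

An instance $\nu$ generates i.i.d. feedback vectors with marginals $\mathcal D_a\in\mathcal G$ and means $\mu_a$. The coordinates may be dependent. In round $t$, the learner plays a basis $A(t)$ and observes one value for each of its arms. Let $T_a(t)$ count the pulls of $a$ through round $t$.

Fix an optimal basis $A^\star$. Put $\Delta(A)=\mu(A^\star)-\mu(A)$ and $\Delta_{\max}=\max_{A\in\mathcal B}\Delta(A)$. The regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Delta(A(t)).$$

As in [3], the gap of an arm $a\notin A^\star$ is $\Delta_a=\min_{b\in C(a,A^\star)}\mu_b-\mu_a$, and $\Delta_{\min}=\min_{a\notin A^\star}\Delta_a$. When the optimum is unique, these gaps are at least those used in [1].

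### 2.3. Contamination Model

Let $X_{a,n}$ and $Y_{a,n}$ be the true and observed values at the $n$-th pull of $a$. The adversary must satisfy

$$|\{i\le n:Y_{a,i}\ne X_{a,i}\}|\le\epsilon n\qquad\text{for all }a\text{ and }n. \tag{2}$$

This is the budget of [6], and it is the form in which the analysis of [1] uses its contamination constraint. The learner knows $\epsilon\in(0,1/2)$ and $\sigma$. We set $s=\sigma/(1-2\epsilon)$.

The adversary sees the instance, the algorithm, the history and the current true values. Each sequence $(X_{a,n})_n$, continued by fresh draws if necessary, is then i.i.d. Our upper bounds use only this fact and (2). They therefore also hold if these sequences are drawn in advance and shown to the adversary.

The coefficient of the linear term will be

$$\Lambda(\mu)=\max\{\Delta(A):A\text{ is }\omega\text{-stable for }\mu\}.$$

If the optimum is unique, then $\Lambda(\mu)=0$ exactly when $\Delta_{\min}>\omega$ (Lemma 6).

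**Definition 2 (Consistency).** An algorithm is *consistent* if, for every instance, adversary and $c>0$, the expected number of rounds $t\le T$ in which $A(t)$ is not $\omega$-stable is $o(T^c)$.

With $\omega=0$ this is the classical notion. By Theorem 5, it cannot be satisfied with any smaller width in place of $\omega$.

## 3. Robust Matroid Bandit Optimization: ROMM and KL-ROMM

### 3.1. The Two Algorithms

The trimmed mean $\mathtt{TM}$ of $n$ values is their average after the $\lfloor\epsilon n\rfloor$ smallest and the $\lfloor\epsilon n\rfloor$ largest have been discarded. Up to constants and initialization, the first algorithm is that of [1]. What is new is its analysis.

> **Algorithm 1: `ROMM` with trimmed means.** In round $t=1,2,\dots$:
>
> 1. Set $I_a=\mathtt{TM}(Y_{a,1},\dots,Y_{a,n})+\omega/2+s\sqrt{6\log t/n}$, where $n=T_a(t-1)$. If $n=0$, set $I_a=\infty$.
> 2. Play the greedy basis for $I$.

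The second algorithm uses confidence sets of laws, in the spirit of [5, 15]. Like the algorithm of [3], it explores through single exchanges.

For $n\ge1$, let $j=\lceil n^{1/4}\rceil$. Let $[P]_n$ be the image of $P$ under clipping to $[-j,j]$ and rounding down to a multiple of $1/j$. Put $r_n=(2j^2+1)\log(n+1)+\sqrt n$, so that $r_n=o(n)$. If $\widehat H$ is the empirical law of $Y_{a,1},\dots,Y_{a,n}$, define

$$\mathcal C_{a,n}(\beta)=\Big\{Q\in\mathcal G:\ \exists P'\text{ with }\mathrm{TV}(P',[\widehat H]_n)\le\epsilon\text{ and }n\,\mathrm{KL}(P'\|[Q]_n)\le\beta+r_n\Big\}.$$

> **Algorithm 2: `KL-ROMM`.** In phase $i=1,2,\dots$, let $\beta_i=\log(i+1)+2\log\log(i+2)$, and let $n_a$ be the number of pulls of $a$ so far.
>
> 1. Set $L_a=\inf\{m(Q):Q\in\mathcal C_{a,n_a}(0)\}$ and $U_a=\sup\{m(Q):Q\in\mathcal C_{a,n_a}(\beta_i)\}$. Here $\mathcal C_{a,0}(\cdot)=\mathcal G$, and infinite values are allowed.
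> 2. Let $B$ be the greedy basis for $L$.
> 3. Call $a\notin B$ a *challenger* if $n_a\le\beta_i^3$ and $U_a>\omega+\min_{b\in C(a,B)}L_b$.
> 4. Play $B$. Then, for each challenger $a$, play $B-b+a$ for some $b\in C(a,B)$.

We call the choice of $b$ in step 4 the *exchange rule*. The default rule takes the smallest $L_b$. Algorithm 1 runs in polynomial time given an independence oracle. We make no such claim for Algorithm 2.

### 3.2. Guarantees for the Robust Estimators

For $q\in(0,1)$, define

$$h(q)=\sigma\sqrt{\frac{2}{1-2q}\log\frac{1-q}{q}},\qquad \rho(q)=qh(q),\qquad P_q^\pm=(1-q)\delta_0+q\delta_{\pm h(q)},$$

with $h(1/2)=2\sigma$. Then $\omega=2\rho(2\epsilon)$. By the Kearns–Saul inequality (Lemma 7), the laws $P_q^\pm$ belong to $\mathcal G$. Their means are $\pm\rho(q)$, and their total variation distance is $q$.

Part (a) of the next lemma is a sharp form of resilience [16]. Part (c) uses the variational formula for tail means [17].

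**Lemma 1.** Let $P\in\mathcal G$.

(a) If $R$ is a law with $(1-q)R\le P$, then $|m(R)-m(P)|\le\rho(q)$.

(b) If $Q\in\mathcal G$ and $\mathrm{TV}(P,Q)\le2\epsilon$, then $|m(P)-m(Q)|\le\omega$.

(c) There is a function $f$ that is $s$-sub-Gaussian under $P$, satisfies $\int f\,dP\le m(P)+\omega/2$, and satisfies $m(R)\le\int f\,dP'$ for all laws $R,P'$ with $(1-2\epsilon)R\le P'$.

*Proof of Lemma 1.* (a) Write $P=(1-q)R+qR'$. By conditional Jensen, $(1-q)\delta_{m(R)}+q\delta_{m(R')}$ lies in $\mathcal G$. Lemma 7 gives $|m(R')-m(R)|\le h(q)$, and $m(P)-m(R)=q(m(R')-m(R))$.

(b) Some law $R$ satisfies $(1-2\epsilon)R\le P$ and $(1-2\epsilon)R\le Q$. Apply (a) twice.

(c) Let $c$ be a $2\epsilon$-quantile of $P$, and put $f(x)=c+(x-c)_+/(1-2\epsilon)$. Then

$$m(R)\le c+\int(x-c)_+\,dR\le\int f\,dP'.$$

Equality holds when $P'=P$ and $R$ is the normalized upper part of $P$ of mass $1-2\epsilon$. Hence (a) gives the bound on $\int f\,dP$.

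For $X\sim P$, write $X-m(P)=\xi+\xi'$, where $\xi$ and $\xi'$ are the centered versions of $(X-c)_+$ and $\min\{X,c\}$. Both are nondecreasing in $X$. Chebyshev's association inequality and Jensen's inequality give

$$\mathbb Ee^{\lambda(\xi+\xi')}\ge\mathbb Ee^{\lambda\xi}\,\mathbb Ee^{\lambda\xi'}\ge\mathbb Ee^{\lambda\xi}.$$

Thus $\xi$ is $\sigma$-sub-Gaussian and $f(X)$ is $s$-sub-Gaussian. □

**Theorem 1.** Draw $n$ independent values from $P\in\mathcal G$, and let $u>0$. With probability at least $1-2e^{-nu^2/(2s^2)}$, every modification of at most $\epsilon n$ of the values satisfies $|\mathtt{TM}-m(P)|\le\omega/2+u$.

*Proof of Theorem 1.* Let $k=\lfloor\epsilon n\rfloor$. The order statistics satisfy $Y_{(i)}\le X_{(i+k)}$, so $\mathtt{TM}$ is at most the mean of the $n-2k$ largest true values. Let $R$ be the empirical law of those values and $P'$ that of the whole true sample. Lemma 1(c) gives $\mathtt{TM}\le\frac1n\sum_if(X_i)$. A Chernoff bound controls the upper deviation, and reflection controls the lower one. □

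For Algorithm 2, let $\widehat P_{a,n}$ be the empirical law of $X_{a,1},\dots,X_{a,n}$. Define the event

$$G_{a,n}(\beta)=\big\{n\,\mathrm{KL}([\widehat P_{a,n}]_n\|[\mathcal D_a]_n)\le\beta+r_n\big\}.$$

Lemma 8(a) and the choice $P'=[\widehat P_{a,n}]_n$ show that

$$\mathbb P(G_{a,n}(\beta)^c)\le e^{-\beta-\sqrt n},\qquad\text{and}\qquad\mathcal D_a\in\mathcal C_{a,n}(\beta)\text{ on }G_{a,n}(\beta). \tag{3}$$

The next lemma describes the limits of these confidence sets.

**Lemma 2.** Let $k\ge0$. Consider a sequence of true samples, of sizes $n\to\infty$, whose empirical laws converge weakly to $P$. Modify at most $\epsilon n$ values in each, and choose $Q_n$ in the resulting set $\mathcal C_{a,n}(kn)$. Then there are $Q\in\mathcal G$ and a law $P'$ such that $\mathrm{TV}(P,P')\le2\epsilon$, $\mathrm{KL}(P'\|Q)\le k$, and $m(Q_n)\to m(Q)$ along a subsequence.

*Proof of Lemma 2.* Let $P_n'$ witness the membership of $Q_n$. It is within total variation $2\epsilon$ of the rounded true empirical law, and that law converges weakly to $P$. Also $\mathrm{KL}(P'_n\|[Q_n]_n)\le k+o(1)$.

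Choose $r$ with $P((-r,r))>2\epsilon$. Then $\liminf P_n'((-r,r))>0$, and Lemma 8(c) gives $\liminf Q_n([-r-1,r+1])>0$. Sub-Gaussian tails now force the means $m(Q_n)$ to be bounded.

Consequently $(Q_n)$ is tight and each $e^{\lambda x}$ is uniformly integrable. Along a subsequence, both $Q_n$ and $[Q_n]_n$ converge weakly to some $Q\in\mathcal G$, and $m(Q_n)\to m(Q)$. By Lemma 8(c), $(P'_n)$ is tight as well. Take a weak limit $P'$ and apply Lemma 8(d). □

### 3.3. Theoretical Learning Performance Guarantees

For $a\notin A^\star$, define

$$\gamma_a=\min\{\mu_c-\mu_a-\omega:\ c\in E,\ \mu_c-\mu_a>\omega,\ \mu_c-\mu_a\ge\Delta_a\}>0.$$

Arms for which this set is empty are omitted from the sums below. If $\Delta_a>\omega$, then $\gamma_a=\Delta_a-\omega$.

**Theorem 2 (Instance-Dependent Regret Upper Bound).** Algorithm 1 is consistent. For every instance, adversary and $T$, it satisfies

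$$\mathcal R_T\le\Lambda(\mu)\,T+24s^2\sum_{a\notin A^\star}\frac{\omega+2\gamma_a}{\gamma_a^2}\log T+2N\Delta_{\max}.$$

In particular, if $\Delta_{\min}>\omega$, then

$$\mathcal R_T\le48s^2\sum_{a\notin A^\star}\frac{\Delta_a\log T}{(\Delta_a-\omega)^2}+2N\Delta_{\max}.$$

*Proof of Theorem 2.* Call round $t$ *bad* if some arm is still unpulled, or if some trimmed mean errs by more than $\omega/2+s\sqrt{6\log t/T_a(t-1)}$. There are at most $N$ rounds of the first kind, since each of them pulls a new arm. By Theorem 1 and a union bound over sample sizes, the expected number of the second kind is at most $N\sum_t2(t-1)t^{-3}<N$. Bad rounds thus contribute at most $2N\Delta_{\max}$.

Put $V=24s^2\log T$. In any other round $t\le T$,

$$\mu_a\le I_a\le\mu_a+\omega+\sqrt{V/T_a(t-1)}\qquad\text{for all }a. \tag{4}$$

Fix such a round, and let $A=A(t)$ and $w=\mu+\omega\mathbf 1_A$. Among the bases of maximum $w$-weight, choose $A'$ to maximize

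$$\Phi(A')=|A'\cap A|+|A'\cap A\cap A^\star|.$$

By Lemma 6(a), $A'$ is $\omega$-stable. Since $A$ maximizes $I$, we have $\mu(A'\setminus A)\le I(A'\setminus A)\le I(A\setminus A')$. Hence

$$\Delta(A)\le\Lambda(\mu)+\sum_{a\in A\setminus A'}(I_a-\mu_a). \tag{5}$$

We claim that every $a\in A\setminus A'$ lies outside $A^\star$ and satisfies $T_a(t-1)\le V/\gamma_a^2$. The proof uses symmetric exchange (Lemma 5(a)) three times.

1. Suppose $a\in A^\star$. Exchange between $A^\star$ and $A'$ gives $c\in A'\setminus A^\star$ with $\mu_c\le\mu_a$ and $A'-c+a\in\mathcal B$. Then $w_c\le w_a$, so this basis has maximum $w$-weight and larger $\Phi$. This is a contradiction.
2. Exchange between $A$ and $A'$ gives $c\in A'\setminus A$ such that $A-a+c$ and $A'-c+a$ are bases. The first fact gives $\mu_c\le I_c\le I_a$. The second basis has larger $\Phi$ than $A'$, so it has smaller $w$-weight. Thus $\mu_c-\mu_a>\omega$.
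3. Exchange between $A$ and $A^\star$ gives $c'\in C(a,A^\star)$ with $A-a+c'\in\mathcal B$. Thus $\mu_{c'}\le I_a$ and $\mu_{c'}-\mu_a\ge\Delta_a$.

Whichever of $c,c'$ has the larger mean is admissible in the definition of $\gamma_a$. Therefore $I_a\ge\mu_a+\omega+\gamma_a$, and (4) proves the claim.

Each value of $T_a(t-1)$ occurs in at most one round that pulls $a$. The total contribution of $a$ to the sums in (5) is therefore at most

$$\sum_{1\le n\le V/\gamma_a^2}\big(\omega+\sqrt{V/n}\big)\le V\,\frac{\omega+2\gamma_a}{\gamma_a^2}.$$

This proves the regret bound.

Finally, if $A$ is not $\omega$-stable, then $A\ne A'$. By the claim, the expected number of such rounds is at most $2N+V\sum_a\gamma_a^{-2}$, which proves consistency. □

**Theorem 3 (Instance-Independent Regret Upper Bound).** Algorithm 1 satisfies

$$\mathcal R_T\le d\omega T+10s\sqrt{d(N-K)T\log T}+2N\Delta_{\max}.$$

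*Proof of Theorem 3.* In a round that is not bad, comparing $A(t)$ with $A^\star$ and using (4) gives

$$\Delta(A(t))\le\sum_{a\in A(t)\setminus A^\star}\Big(\omega+\sqrt{V/T_a(t-1)}\Big).$$

These terms sum to at most $d\omega T+2\sum_{a\notin A^\star}\sqrt{VT_a(T)}$. Apply Cauchy–Schwarz with $\sum_{a\notin A^\star}T_a(T)\le dT$, and add the bad rounds. □

**Remark 1.** For $\epsilon\le1/4$ we have $s\le2\sigma$ and $\omega=\Theta(\sigma\epsilon\sqrt{\log(1/\epsilon)})$. Under (2), no corruption is possible unless $T\ge1/\epsilon$. Whenever corruption is possible, $d\omega T$ is therefore at most of the order of the contamination term in [1, Theorems 4 and 5], and their ratio tends to zero as $T$ grows. The term $\Lambda(\mu)T$ is at most $d\omega T$, and it vanishes when $\Delta_{\min}>\omega$.

We now turn to the exact logarithmic term. For $P\in\mathcal G$, define

$$\ell(P)=\inf\{m(Q):Q\in\mathcal G,\ \mathrm{TV}(P,Q)\le2\epsilon\},$$

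$$J(P,z)=\inf\{\mathrm{KL}(P'\|Q):\mathrm{TV}(P,P')\le2\epsilon,\ Q\in\mathcal G,\ m(Q)\ge z\}.$$

Write $\ell_b=\ell(\mathcal D_b)$. By Lemma 1(b), $\mu_b-\omega\le\ell_b\le\mu_b$. When $\Delta_{\min}>\omega$, put

$$z_a=\omega+\min_{b\in C(a,A^\star)}\ell_b,\qquad J_a=J(\mathcal D_a,z_a),\qquad c^\star(\nu)=\sum_{a\notin A^\star}\frac{\Delta_a}{J_a}.$$

The function $J$ is an analogue of the corrupted divergence of [9]. Its target $z_a$, however, depends on the laws of all arms in the circuit of $a$.

We have

$$\frac{(\Delta_a-\omega)^2}{2s^2}\le J_a<\infty. \tag{6}$$

Finiteness follows from Lemma 9(a). For the lower bound, take a feasible pair $(P',Q)$ and a law $R$ with $(1-2\epsilon)R$ below both $\mathcal D_a$ and $P'$. Lemma 1(a), the reflection of Lemma 1(c) applied to $Q$, and Lemma 8(c) give

$$\mu_a+\omega/2\ge m(R)\ge m(Q)-\omega/2-s\sqrt{2\,\mathrm{KL}(P'\|Q)}.$$

Since $m(Q)\ge z_a\ge\mu_a+\Delta_a$, this proves (6).

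**Theorem 4 (Asymptotic Upper Bound).** `KL-ROMM` is consistent with every exchange rule. If $\Delta_{\min}>\omega$, the following hold against every adversary.

(a) With every exchange rule, $\limsup_T\mathbb ET_a(T)/\log T\le1/J_a$ for all $a\notin A^\star$.

(b) With the default rule, $\limsup_T\mathcal R_T/\log T\le\sum_{a\notin A^\star}(\Delta_a+\omega)/J_a<2c^\star(\nu)$.

(c) If the rule always removes an arm of smallest mean in $C(a,B)$, then $\limsup_T\mathcal R_T/\log T\le c^\star(\nu)$.

The condition in (c) is automatic if all circuits have two elements. On any matroid, it holds at a given instance for one of the $N!$ rules that follow a fixed priority list.

*Proof of Theorem 4.* Take $\eta>0$ so small that no difference of two means lies in $(\omega,\omega+\eta]$. If $\Delta_{\min}>\omega$, also fix $0<k_a<J_a$ for each $a\notin A^\star$.

After decreasing $\eta$ if necessary, there are $n_0\ge1$ and $\delta>0$ with the following property. If $n\ge n_0$ and the distribution functions of $\widehat P_{a,n}$ and $\mathcal D_a$ differ by at most $\delta$, then

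$$m(Q)\ge\ell_a-\eta\ \text{ on }\mathcal C_{a,n}(0),\qquad m(Q)\le z_a-\eta\ \text{ on }\mathcal C_{a,n}(k_an). \tag{7}$$

The second statement concerns only arms for which $k_a$ was fixed. If the first statement failed along a sequence with $n\to\infty$ and $\delta\to0$, Lemma 2 with $k=0$ would contradict the definition of $\ell_a$. If the second failed along such a sequence with also $\eta\to0$, Lemma 2 would give $J_a\le k_a$.

Let $\tau_a\ge n_0$ be the least integer such that this $\delta$-closeness and $G_{a,n}(0)$ hold for all $n\ge\tau_a$. By (3) and Lemma 8(b), $\mathbb P(\tau_a>n)=O(e^{-\sqrt n/2})$. Whenever $n_a\ge\tau_a$,

$$\mu_a-\omega-\eta\le\ell_a-\eta\le L_a\le\mu_a. \tag{8}$$

Call phase $i$ *bad* if one of the following occurs:

- some arm has $U_a<\mu_a$;
- some arm has $\tau_a>\beta_i^3$;
- some challenger or member of $B$ has $n_a<\tau_a$.

The probabilities of the first two events are summable in $i$, by (3) and the tail bound on $\tau_a$. The third occurs at most $\sum_a\tau_a$ times, because the arm concerned is pulled in that phase. A phase has at most $N$ rounds, so bad phases contain $O(1)$ rounds in expectation.

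*Consistency.* In a good phase, take $a\notin B$ and $b\in C(a,B)$. If $n_a\ge\tau_a$, then (8) gives $\mu_a-\omega-\eta\le L_a\le L_b\le\mu_b$. Otherwise $n_a\le\beta_i^3$ and $a$ is not a challenger, so $\mu_a\le U_a\le L_b+\omega\le\mu_b+\omega$. By the choice of $\eta$, the basis $B$ is $\omega$-stable. At most $N(\beta_T^3+1)$ of the first $T$ rounds are played for challengers, which proves consistency.

*Exploration.* If $\Delta_{\min}>\omega$, then $B=A^\star$ in every good phase, by Lemma 6(b). An arm $a\notin A^\star$ is pulled in such a phase only as a challenger. In that case $n_a\ge\tau_a$, and (8) gives $U_a>z_a-\eta$. By (7), this forces $k_an_a<\beta_i$. Hence $\mathbb ET_a(T)\le\beta_T/k_a+O(1)$. Letting $k_a\uparrow J_a$ proves (a).

*Regret.* Under the condition in (c), each of these pulls costs $\Delta_a$. Under the default rule, the removed arm $b$ satisfies

$$\mu_b\le L_b+\omega+\eta\le\min_{c\in C(a,A^\star)}\mu_c+\omega+\eta,$$

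so each pull costs at most $\Delta_a+\omega+\eta$. Letting $\eta\downarrow0$ completes the proof. □

## 4. Lower Bounds

The standard argument makes two laws identical through Huber contamination [18, 1]. Such an adversary does not obey (2), which leaves the first $\lceil1/\epsilon\rceil-1$ observations of every arm clean. We instead make one law of observations nearly absolutely continuous with respect to the other.

All instances in this section have independent arms. An *attack* on an arm is a randomized causal map from its true stream to its observed stream that obeys (2) on every input. Different arms are attacked with independent randomness. We call an ordered pair of laws $(P,P')$ *close* if $\mathrm{TV}(P,P')<2\epsilon$ and $P\ll P'$.

**Lemma 3.** Let $(P,P')$ be close and let $\delta\in(0,1)$. There are attacks $\alpha,\alpha'$ and a constant $\Gamma\ge1$ with the following property. Let $S$ be the law of the observed stream under $(P,\alpha)$, and $S'$ its law under $(P',\alpha')$. Then some measure of mass at least $1-\delta$ lies below both $S$ and $\Gamma S'$.

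*Proof of Lemma 3.* Let $(X,X')$ be a maximal coupling of $P$ and $P'$. Given a true value $X$, propose $X$ with probability $1/2$. Otherwise propose a draw from the conditional law of $X'$ given $X$. Act symmetrically under $P'$. In both cases the proposal has law $H=(P+P')/2$, and it differs from the true value with probability $\mathrm{TV}(P,P')/2<\epsilon$.

Both attacks leave the first $n_0$ values unchanged. Afterwards they report the proposal whenever (2) permits, and the true value otherwise.

Let $Z_j$ count the changes proposed in the $j$ steps after $n_0$. By the strong law, $\sup_j(Z_j-\epsilon j)$ is almost surely finite. For large $n_0$, it is at most $\epsilon n_0$ with probability at least $1-\delta/3$, and on that event no proposal is refused. Hence

$$S=P^{\otimes n_0}\otimes S_1,\qquad S'=P'^{\otimes n_0}\otimes S_1',$$

where $S_1$ and $S_1'$ are both within total variation $\delta/3$ of $H^{\otimes\infty}$.

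Choose $\Gamma$ so that the set $F=\{dP^{\otimes n_0}/dP'^{\otimes n_0}\le\Gamma\}$ has $P^{\otimes n_0}$-mass at least $1-\delta/3$. The measure $P^{\otimes n_0}|_F\otimes(S_1\wedge S_1')$ has the required properties. □

A run of an algorithm is a function of its own randomness and the observed streams. Suppose that two environments differ on $j$ arms, each as in Lemma 3, and let $\Gamma$ be the largest of the constants. Taking products shows that every $[0,1]$-valued function $f$ of the run satisfies

$$\mathbb Ef\le\Gamma^j\,\mathbb E'f+j\delta. \tag{9}$$

**Theorem 5 (Instance-Dependent Lower Bound, Linear Term).** Let $g,g'\ge0$ satisfy $g+g'<2\omega$. Suppose that an algorithm has $\mathcal R_T=o(T)$ against every adversary on every instance with $\Delta_{\min}>g$. Then for every $\mu$, every $g'$-stable basis $A$ and every $\zeta\in(0,1)$, there are an instance with means $\mu$ and an adversary such that

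$$\liminf_T\mathcal R_T/T\ge(1-\zeta)\Delta(A).$$

In particular:

(a) No such algorithm exists for $g<\omega$.

(b) If $g=\omega$ and no two coordinates of $\mu$ differ by exactly $\omega$, the algorithm cannot guarantee a linear coefficient below $\Lambda(\mu)$ at $\mu$.

(c) If $g=\omega$, the algorithm cannot guarantee a linear coefficient below $d\omega$ on all instances.

*Proof of Theorem 5.* Choose $q<2\epsilon$ with $4\rho(q)>g+g'$. For $b\in A$, let $\mathcal D_b$ be the translate of $P_q^-$ with mean $\mu_b$, and let $Q_b$ be the same translate of $P_q^+$. For arms outside $A$, interchange the two signs.

Now mix into each $Q_c$ a small multiple of the law from Lemma 9(a), taken for $\mathcal D_c$ and the mean $m(Q_c)$. This preserves the mean and membership in $\mathcal G$, and it makes $(\mathcal D_c,Q_c)$ close. Use the attacks of Lemma 3 with $\delta=\zeta/N$.

The instance $(Q_c)_c$ has means $\mu+2\rho(q)$ on $A$ and $\mu-2\rho(q)$ elsewhere. Every exchange out of $A$ therefore loses at least $4\rho(q)-g'>g$. So $A$ is its unique optimum, and its minimum gap exceeds $g$.

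Let $f_T$ be the fraction of rounds in which $A$ is not played. The hypothesis gives $\mathbb E'f_T\to0$ on that instance. By (9), $\limsup_T\mathbb Ef_T\le\zeta$ on the instance $(\mathcal D_c)_c$. This proves the main statement.

For (a), take any basis $A^\star$, the means $\mu=\omega\mathbf 1_{A^\star}$, the value $g'=\omega$ and any basis $A\ne A^\star$. This produces linear regret on an instance with $\Delta_{\min}=\omega>g$, contradicting the hypothesis.

For (b), every $\omega$-stable basis is $g'$-stable for some $g'<\omega$.

For (c), take bases with $|A\setminus A^\star|=d$, set $\mu=g'\mathbf 1_{A^\star}$, and let $g'\uparrow\omega$. □

**Remark 2.** Theorems 2, 3 and 5 match without any loss in the constants $\omega$, $\Lambda(\mu)$ and $d\omega$. Also, $\omega\to\infty$ as $\epsilon\uparrow1/2$. By part (a), no lower bound on the gaps can guarantee sublinear regret once $\epsilon\ge1/2$.

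The next lemma combines (9) with the change of measure of Lai and Robbins [4].

**Lemma 4.** Consider a consistent algorithm, an instance with $\Delta_{\min}>\omega$, and arms $a\notin A^\star$ and $b\in C(a,A^\star)$. Suppose that $(\mathcal D_a,P'_a)$ and $(\mathcal D_b,Q_b)$ are close, that $Q_a,Q_b\in\mathcal G$, and that

$$m(Q_a)>m(Q_b)+\omega,\qquad\mathrm{KL}(P'_a\|Q_a)<k.$$

Use on $a$ and $b$ the attacks $\alpha$ of Lemma 3 for these two pairs, with parameter $\delta$. Use any attacks on the other arms. Then

$$\liminf_T\mathbb P\big(T_a(T)>(\log T)/k\big)\ge1-2\delta.$$

*Proof of Lemma 4.* Define $\mathbb P'$ by giving $a$ and $b$ the laws $P_a'$ and $Q_b$, together with the corresponding attacks $\alpha'$. Define $\mathbb P''$ from $\mathbb P'$ by changing the true law of $a$ to $Q_a$ and keeping all attacks.

Put $n=\lfloor(\log T)/k\rfloor$. Let $F$ be the event that $T_a(T)\le n$ and that $A^\star$ is played in at least $T/2$ of the first $T$ rounds.

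The environment $\mathbb P''$ is admissible, and $A^\star$ is not $\omega$-stable in it. Consistency and Markov's inequality give $\mathbb P''(F)=o(T^{c-1})$ for every $c>0$.

Since attacks are causal, $F$ depends on the true stream of $a$ only through its first $n$ values. Fix $k'$ with $\mathrm{KL}(P_a'\|Q_a)<k'<k$. The law of large numbers for the log-likelihood ratio of these values gives

$$\mathbb P'(F)\le e^{k'n}\,\mathbb P''(F)+o(1)\le T^{k'/k}\,\mathbb P''(F)+o(1)\to0.$$

By (9), $\limsup_T\mathbb P(F)\le2\delta$. Under $\mathbb P$, the basis $A^\star$ is the only $\omega$-stable one, so it is played at least $T/2$ times with probability tending to one. The lemma follows. □

**Theorem 6 (Instance-Dependent Lower Bound, Logarithmic Term).** Let $\nu$ have independent arms and $\Delta_{\min}>\omega$, and let $\zeta\in(0,1)$. There is an adversary against which every consistent algorithm satisfies

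$$\liminf_T\frac{\mathbb ET_a(T)}{\log T}\ge\frac{1-\zeta}{J_a}\quad\text{for all }a\notin A^\star,\qquad\liminf_T\frac{\mathcal R_T}{\log T}\ge(1-\zeta)\,c^\star(\nu).$$

*Proof of Theorem 6.* Choose $\delta>0$ and $k_a>J_a$ with $(1-2\delta)/k_a\ge(1-\zeta)/J_a$. For each $a\notin A^\star$, Lemma 9(c) supplies a close pair $(\mathcal D_a,P_a')$ and a law $Q_a\in\mathcal G$ with $m(Q_a)>z_a$ and $\mathrm{KL}(P_a'\|Q_a)<k_a$.

Put $\eta=\min_a(m(Q_a)-z_a)$. For each $b\in A^\star$, Lemma 9(b) supplies $Q_b\in\mathcal G$ such that $(\mathcal D_b,Q_b)$ is close and $m(Q_b)<\ell_b+\eta$.

Attack every arm as in Lemma 3. For each $a\notin A^\star$, apply Lemma 4 with an arm $b\in C(a,A^\star)$ that minimizes $\ell_b$. This gives the first bound. The second follows from Lemma 6(c). □

By Theorems 4(c) and 6, $c^\star(\nu)$ is exactly the smallest coefficient that a consistent algorithm can guarantee at $\nu$. However, the exchange rule that attains it depends on $\nu$. We next show when this dependence is unavoidable.

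**Theorem 7 (Uniform Optimality).** The following are equivalent.

(i) Some consistent algorithm satisfies $\limsup_T\mathcal R_T/\log T\le c^\star(\nu)$ against every adversary, on every instance $\nu$ with independent arms and $\Delta_{\min}>\omega$.

(ii) Every circuit of $\mathcal M$ has two elements.

*Proof of Theorem 7.* Theorem 4(c) shows that (ii) implies (i). Conversely, suppose that a circuit $C$ contains distinct arms $a,b_1,b_2$, and fix a consistent algorithm. Extend $C-a$ to a basis $A^\star$, so that $C(a,A^\star)=C-a$.

*Instances.* Let $\eta=\min\{\sigma,\omega/2\}$ and $M\ge4\omega$. Define $\nu^-$ and $\nu^+$ as follows.

- Arm $b_1$ follows the translate of $P^+_{2\epsilon}$ with mean $0$.
- Arm $b_2$ takes values in $\{-\eta,\eta\}$ and has mean $\pm\epsilon\eta$ in $\nu^\pm$.
- The other arms of $A^\star$ are constant at $\omega$.
- Arm $a$ is constant at $-2\omega$, and all remaining arms are constant at $-M$.

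Both instances have optimum $A^\star$ and $\Delta_{\min}>\omega$. Comparison with $P^-_{2\epsilon}$ gives $\ell_{b_1}=-\omega$. Lemma 1(a) gives $\ell_{b_2}\ge-\eta-\omega/2\ge-\omega$, and the other arms of $A^\star$ have $\ell_b\ge0$. Thus $z_a=0$ in both instances, and $J_a$ depends neither on the sign nor on $M$. Writing $\Delta_a^\pm$ for the gap of $a$ in $\nu^\pm$, we obtain from (6)

$$c^\star(\nu^\pm)=\Delta_a^\pm/J_a+O(1/M). \tag{10}$$

*Adversaries.* The two laws of $b_2$ form a close pair. Attack them as in Lemma 3 with parameter $1/8$, and call the resulting constant $\Gamma_0$.

Fix $k\in(J_a,2J_a)$ and $\delta\le1/8$. By Lemma 9(b,c), there are laws satisfying the hypotheses of Lemma 4 for $(a,b_1)$, and they can be taken the same in both instances. Use the corresponding attacks on $a$ and $b_1$, and leave all other arms clean.

*Excess regret.* Every basis containing $a$ has loss at least $\Delta_a^\pm$. The loss is at least $\Delta_a^-+\epsilon\eta$ in $\nu^-$ if the basis contains $b_2$, and at least $\Delta_a^++\epsilon\eta$ in $\nu^+$ if it omits $b_2$. These facts are immediate for bases $A^\star-b+a$, and they follow from Lemma 6(c) for all others.

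Let $F^-$ be the event that at least $(\log T)/(4J_a)$ of the first $T$ rounds play $a$ together with $b_2$. Let $F^+$ be the event that at least this many play $a$ without $b_2$. For large $T$, Lemma 4 and (9) give

$$\mathbb P^-(F^-)+\mathbb P^-(F^+)\ge\tfrac12,\qquad\mathbb P^-(F^+)\le\Gamma_0\,\mathbb P^+(F^+)+\tfrac18.$$

Hence, for one of the two signs, $\mathbb P^\pm(F^\pm)\ge1/(8\Gamma_0)$ for infinitely many $T$. On that instance, Lemma 4 and the loss bounds above give

$$\limsup_T\frac{\mathcal R_T}{\log T}\ge\frac{(1-2\delta)\Delta_a^\pm}{k}+\frac{\epsilon\eta}{32\,\Gamma_0J_a}.$$

The last term does not depend on $k$, $\delta$ or $M$. For $k$ near $J_a$, small $\delta$ and large $M$, the right side exceeds (10) for either sign. So (i) fails. □

**Remark 3.** The obstruction in Theorem 7 cannot occur for $K=1$. In a longer circuit, the learner can determine how often to test a suboptimal arm, but contamination can hide which optimal arm is cheapest to give up during the test.

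Our last bound places no restriction on the algorithm.

**Theorem 8 (Instance-Independent Lower Bound).** Let $\epsilon\le1/4$. For every matroid, algorithm and $T$, some instance and adversary give $\mathcal R_T\ge d\omega T/64$.

*Proof of Theorem 8.* Take bases with $|A_1\setminus A_2|=d$, and put $q=\epsilon/4$. Arms in $A_1\cap A_2$ are constant at $\rho(q)$, and arms outside $A_1\cup A_2$ are constant at $-\rho(q)$. Each of the other $2d$ arms follows $P_q^+$ or $P_q^-$ according to an independent fair sign. On these arms, the adversary replaces a nonzero value by $0$ whenever (2) permits.

Let $G$ be the set of arms with positive mean. Every basis $A$ satisfies $\mu(A)=\rho(q)(2|A\cap G|-K)$.

Call one of the $2d$ arms *exposed* if its infinite observed stream is not identically zero. This happens exactly when some prefix of its true stream has a fraction of nonzero values above $\epsilon$. The event is independent of the sign. By the maximal inequality for the reverse martingale of sample means, it has probability at most $q/\epsilon=1/4$.

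Condition on all observed streams. Then each arm lies in $G$ with probability at most $1/2$, except for the arms of $A_1\cap A_2$ and the exposed positive arms. The expected number of the latter is at most $d/4$. Hence

$$\mathbb E|A(t)\cap G|\le\frac K2+\frac{K-d}2+\frac d8=K-\frac{3d}8.$$

Now extend $A_1\cap G$ to a basis with elements of $A_2\setminus A_1$, chosen without looking at their signs. On average $d/2$ elements are added, and each lies in $G$ with probability $1/2$. Thus $\mathbb E|A^\star\cap G|\ge K-d/4$, and the regret averaged over the signs is at least $d\rho(q)T/4$.

Finally, $h(q)^2=4\sigma^2\operatorname{artanh}(x)/x$ with $x=1-2q$, so $h$ decreases on $(0,1/2]$. Therefore $\rho(q)\ge(\epsilon/4)h(2\epsilon)=\omega/16$. □

## 5. Numerical Illustration

We evaluate our formulas on the mean vector used in the experiments of [1]. No simulation is involved. That example has $\sigma=0.5$, and its matroid selects one arm from each of three parts. The gaps in the three parts are $\{0.4,0.8\}$, $\{0.3,0.6\}$ and $\{0.2,0.4\}$. Each part contributes to $\Lambda(\mu)$ its largest gap not exceeding $\omega$, or zero if there is none.

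| $\epsilon$ | 0.001 | 0.01 | 0.05 | 0.1 | 0.15 | 0.2 |
|---|---|---|---|---|---|---|
| $\omega$ | 0.007 | 0.057 | 0.234 | 0.430 | 0.617 | 0.805 |
| $\Lambda(\mu)$ | 0 | 0 | 0.2 | 1.1 | 1.4 | 1.8 |

For these means and worst-case sub-Gaussian noise, the transition occurs at $\epsilon\approx0.042$. Beyond it, the optimal linear coefficient grows in jumps.

## 6. Conclusion

We determined the leading term of the instance-dependent regret of consistent algorithms for contaminated matroid bandits, for every $\epsilon<1/2$. Below the gap threshold $\omega$, the regret is governed by the worst $\omega$-stable basis. Above it, the optimal exploration rates can all be attained at once, while the optimal regret coefficients can be attained at once only if every circuit has two elements.

Several questions remain open. We do not know whether the guarantees of `KL-ROMM` can be achieved in polynomial time. Our logarithmic lower bound assumes independent arms, and dependence may allow smaller regret. The optimality of $\Lambda(\mu)$ is not settled when two means differ by exactly $\omega$. For algorithms that give up the optimal threshold, we have determined the worst-case linear coefficient only up to a universal factor, and only for $\epsilon\le1/4$.

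## Appendix A. Useful Facts for Matroids

**Lemma 5 (Exchange Properties [19, Chapters 39–40]).**

(a) For bases $A,A'$ and $a\in A\setminus A'$, there is $c\in A'\setminus A$ such that both $A-a+c$ and $A'-c+a$ are bases.

(b) A basis $A$ has maximum $w$-weight if and only if $w_a\le w_b$ for all $a\notin A$ and $b\in C(a,A)$.

**Lemma 6.**

(a) If $\mu\le w\le\mu+g$ coordinatewise, every basis of maximum $w$-weight is $g$-stable for $\mu$.

(b) If $\Delta_{\min}>g$, then $A^\star$ is the only $g$-stable basis. If $\Delta_a\le g$, then some $g$-stable basis has loss $\Delta_a$.

(c) Every basis satisfies $\Delta(A)\ge\sum_{a\in A\setminus A^\star}\Delta_a$.

*Proof of Lemma 6.* For (a), Lemma 5(b) gives $\mu_a\le w_a\le w_b\le\mu_b+g$.

For $a\in A\setminus A^\star$, Lemma 5(a) gives $c\in C(a,A^\star)\setminus A$ with $A-a+c\in\mathcal B$. This exchange gains at least $\Delta_a$. That proves the first part of (b), and it proves (c) by induction.

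For the second part of (b), let $b$ attain the minimum defining $\Delta_a$. By Lemma 5(b), $A^\star$ has maximum weight for $\mu+\Delta_a\mathbf 1_{\{a\}}$. The basis $A^\star-b+a$ has the same weight, so (a) applies to it. □

## Appendix B. Probability and Statistics Tools

**Lemma 7 (Kearns–Saul Inequality and Its Sharpness [20, 21, 22]).** For $q\in(0,1)$, the law $(1-q)\delta_x+q\delta_y$ belongs to $\mathcal G$ if and only if $|x-y|\le h(q)$.

**Lemma 8 (Standard Inequalities [23, 24, 25]).** Let $\widehat P$ be the empirical law of $n$ independent draws from $P$.

(a) If $P$ is supported on $M$ points, then $\mathbb P(n\,\mathrm{KL}(\widehat P\|P)>x)\le(n+1)^Me^{-x}$.

(b) The distribution functions of $\widehat P$ and $P$ differ somewhere by more than $\delta$ with probability at most $2e^{-2n\delta^2}$.

(c) Every event $F$ satisfies $P'(F)\log(1/Q(F))\le\mathrm{KL}(P'\|Q)+\log2$. If $f$ is $s$-sub-Gaussian under $Q$, then $|\int f\,dP'-\int f\,dQ|\le s\sqrt{2\,\mathrm{KL}(P'\|Q)}$.

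(d) Both $\mathrm{TV}$ and $\mathrm{KL}$ are jointly convex and weakly lower semicontinuous. Neither increases when the same map is applied to both arguments.

The class $\mathcal G$ is not convex, so the strict inequalities needed in Section 4 require an argument.

**Lemma 9.** Let $P\in\mathcal G$.

(a) For every real $z$, some $W\in\mathcal G$ has mean $z$ and $\mathrm{KL}(P\|W)<\infty$.

(b) For every $\eta>0$, there is $Q\in\mathcal G$ such that $(P,Q)$ is close and $m(Q)<\ell(P)+\eta$.

(c) For every $k>J(P,z)$, there are $P'$ and $Q\in\mathcal G$ such that $(P,P')$ is close, $m(Q)>z$ and $\mathrm{KL}(P'\|Q)<k$.

*Proof of Lemma 9.* Scale so that $\sigma=1$. For a variable $X$, or for its law, put

$$\phi_X(\lambda)=\frac{\mathbb Ee^{\lambda(X-\mathbb EX)}-1}{e^{\lambda^2/2}-1},\qquad\phi_X(0)=\operatorname{Var}X.$$

This function is continuous for all the laws below, and membership in $\mathcal G$ means $\phi_X\le1$. In particular, mixtures of members of $\mathcal G$ with a common mean stay in $\mathcal G$.

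(a) For $x\in\mathbb R$, let $u=x-z$. Let $W_x$ put mass $e^{-u^2}/2$ at each of $z\pm u$, and the remaining mass at $z$. For $j\ge1$, its $2j$-th central moment is $u^{2j}e^{-u^2}\le j!\le(2j)!/(2^jj!)$. Its odd central moments vanish, so $W_x\in\mathcal G$.

The mixture $W=\int W_x\,P(dx)$ lies in $\mathcal G$ and dominates $\frac12e^{-(x-z)^2}P(dx)$. Hence $\mathrm{KL}(P\|W)\le\log2+\mathbb E_P(X-z)^2$.

(b) It suffices to achieve $\mathrm{TV}(P,Q)<2\epsilon$, since mixing in a little of the law from (a) then gives $P\ll Q$. If $m(P)<\ell(P)+\eta$, take $Q=P$.

Otherwise, choose $Q\in\mathcal G$ with $\mathrm{TV}(P,Q)\le2\epsilon$ and $m(Q)<\ell(P)+\eta\le m(P)$. Couple $X\sim P$ and $Y\sim Q$ so that they agree outside an event $F$ with $0<\mathbb P(F)\le2\epsilon$. Replace $Y$ on $F$ by $\mathbb E[Y\mid F]$. This preserves its mean and, by Jensen, its membership in $\mathcal G$.

Let $Z=\theta X+(1-\theta)Y$, with $\theta\in(0,1)$ so small that $\mathbb EZ<\ell(P)+\eta$. The difference $X-Y$ vanishes off $F$ and has nonzero mean, so it is not constant. Strict convexity gives $\phi_Z(\lambda)<1$ for every $\lambda$.

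Off $F$ we have $Z=X=Y$, and $\mathbb EY<\mathbb EZ<\mathbb EX$. That event therefore contributes at most $e^{\lambda^2/2-c|\lambda|}$ to $\mathbb Ee^{\lambda(Z-\mathbb EZ)}$, for some $c>0$. On $F$ the variable $Y$ is constant, so $F$ contributes at most $e^{\theta^2\lambda^2/2+O(|\lambda|)}$. Thus $\phi_Z$ vanishes at infinity, and $\sup\phi_Z<1$.

Take $F'\subseteq F$ of positive probability on which $X$ is bounded. On $F'$, with independent probability $\gamma$, add $\pm(X-Z)$ to $Z$ with a fair sign. The mean is unchanged. The centered moment generating function changes by at most $\gamma c'\lambda^2e^{c'|\lambda|}$ for a constant $c'$, so $\phi_Z$ changes by $O(\gamma)$ uniformly. For small $\gamma$, the new variable has its law in $\mathcal G$. It differs from $X$ with probability at most $\mathbb P(F)-\gamma\mathbb P(F')/2<2\epsilon$.

(c) Start from a pair $(P',Q)$ that is feasible for $J(P,z)$ and has divergence below $k$. Take $W$ from (a) with mean $m(Q)$, and replace the pair by

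$$\big((1-\gamma)P'+\gamma P,\ (1-\gamma)Q+\gamma W\big). \tag{11}$$

For small $\gamma>0$, convexity keeps the divergence below $k$, and $(P,P')$ becomes close.

Next apply to both laws the map that fixes $[-r,r]$ and sends its complement to the conditional mean of that complement under $Q$. If the complement is $Q$-null, do nothing. Now $Q$ has bounded support and the same mean, and it remains in $\mathcal G$. The divergence has not increased, and $\mathrm{TV}(P,P')<2\epsilon$ still holds for large $r$.

Put $Q_u=(1-\gamma')Q+\gamma'\delta_{m(Q)+u}$. Replacing $Q$ by $Q_u$ raises the divergence by at most $-\log(1-\gamma')$, so it stays below $k$ for small $\gamma'>0$. We have $\phi_{Q_0}\le1-\gamma'$. Moreover, $\phi_{Q_u}(\lambda)$ is jointly continuous and vanishes as $|\lambda|\to\infty$, uniformly in $u\in[0,1]$. Hence $Q_u\in\mathcal G$ for some $u>0$, and $m(Q_u)>z$.

A second application of (11) restores $P\ll P'$ and preserves the other properties. □

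## References

[1] Y. Tao, X. Cheng, F. Dressler, Z. Cai, D. Yu, Robust matroid bandit optimization: Near-optimal rates under adversarial contamination. Preliminary version in COCOON, 2024.

[2] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson, Matroid bandits: Fast combinatorial optimization with learning, in: UAI, 2014.

[3] M. S. Talebi, A. Proutiere, An optimal algorithm for stochastic matroid bandit optimization, in: AAMAS, 2016.

[4] T. L. Lai, H. Robbins, Asymptotically efficient adaptive allocation rules, Advances in Applied Mathematics 6 (1985).

[5] A. N. Burnetas, M. N. Katehakis, Optimal adaptive policies for sequential allocation problems, Advances in Applied Mathematics 17 (1996).

[6] L. Niss, A. Tewari, What you see may not be what you get: UCB bandit algorithms robust to ε-contamination, in: UAI, 2020.

[7] S. Kapoor, K. K. Patel, P. Kar, Corruption-tolerant bandit learning, Machine Learning 108 (2019).

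[8] D. Basu, O.-A. Maillard, T. Mathieu, Bandits corrupted by nature: Lower bounds on regret and robust optimistic algorithm, arXiv:2203.03186.

[9] S. Agrawal, T. Mathieu, D. Basu, O.-A. Maillard, CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption, arXiv:2309.16563.

[10] J. Altschuler, V.-E. Brunel, A. Malek, Best arm identification for contaminated bandits, Journal of Machine Learning Research 20 (2019).

[11] A. Mukherjee, A. Tajer, P.-Y. Chen, P. Das, Mean-based best arm identification in stochastic bandits under reward contamination, in: NeurIPS, 2021.

[12] T. Jin, H. Zhou, Asymptotically optimal Gaussian bandits with adaptive corruption, arXiv:2612.50118.

[13] G. Lugosi, S. Mendelson, Robust multivariate mean estimation: The optimality of trimmed mean, Annals of Statistics 49 (2021).

[14] R. I. Oliveira, P. Orenstein, Z. F. Rico, Finite-sample properties of the trimmed mean, arXiv:2501.03694.

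[15] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz, Kullback–Leibler upper confidence bounds for optimal sequential allocation, Annals of Statistics 41 (2013).

[16] J. Steinhardt, M. Charikar, G. Valiant, Resilience: A criterion for learning in the presence of arbitrary outliers, in: ITCS, 2018.

[17] R. T. Rockafellar, S. Uryasev, Optimization of conditional value-at-risk, Journal of Risk 2 (2000).

[18] M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, Annals of Statistics 46 (2018).

[19] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[20] M. Kearns, L. Saul, Large deviation methods for approximate probabilistic inference, in: UAI, 1998.

[21] D. Berend, A. Kontorovich, On the concentration of the missing mass, Electronic Communications in Probability 18 (2013).

[22] V. V. Buldygin, K. K. Moskvichova, The sub-Gaussian norm of a binary random variable, Theory of Probability and Mathematical Statistics 86 (2013).

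[23] A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.

[24] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Annals of Probability 18 (1990).

[25] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
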